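# Exponential Decay of Contextual Decision Loss through Neighborhood Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of the best of $K$ decisions at every point of a continuous context space, with Lipschitz means and unknown heteroscedastic normal noise. Jin, Shen, Lee and Shoemaker bound the decision loss after $t$ simulation runs at speed $\exp(-ct^{1/(1+\xi)})$, where $\xi>0$. We give a sequential rule that attains speed $\exp(-ct)$ without knowing the Lipschitz constant, the gaps or the variances. Its exponent has the optimal worst-case order, and its leading factor is optimal for two decisions. With bounded sampling densities, exponential decay requires a known Lipschitz bound. Given such a bound, one estimator decays exponentially under every sampling rule with a density floor. Under static sampling it attains the exact optimal known-variance exponent, up to a sharp threshold on the gap.

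## 1. Introduction

The best decision in an operations problem often depends on a context that is revealed shortly before the decision is due. One remedy is to simulate in advance and train a proxy $\hat x(y)$ for the optimal decision $x^*(y)$ at each context $y$ (Hong and Jiang 2019). We ask how fast the loss of the proxy can vanish as the simulation budget grows.

Jin et al. (2023) study this question for Lipschitz means and unknown heteroscedastic noise. They propose an estimator, SNE, and an allocation rule, CONE. Their Theorems 2 and 3 state that the loss $\upsilon^{(t)}(y)$ at a context with a unique best decision satisfies
$$\liminf_{t\to\infty}\,-t^{-1/(1+\xi)}\ln\upsilon^{(t)}(y)\ \ge\ H_y>0, \tag{1}$$
where $\xi>0$ is a tuning parameter. CONE is designed to maximize the constant in such a bound. With finitely many contexts the speed is $t$, but SNE loses consistency at $\xi=0$. We show how to recover the speed $t$.

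### 1.1. Challenges from unknown smoothness and heteroscedastic noise

An error probability of $e^{-ct}$ at $y$ requires a fixed fraction of all runs to bear on $y$. A shrinking neighborhood holds a vanishing fraction. A fixed neighborhood can hide a small region in which another decision is best.

Classification methods face the same conflict. The plug-in bounds of Audibert and Tsybakov (2007) use known smoothness. The adaptive nearest neighbor rule of Balsubramani et al. (2019) has pointwise guarantees, but these are exponential only if its confidence parameter is matched to the unknown local difficulty. For a known Lipschitz class, Korostelev (1996) finds exact minimax exponents for estimation; see also Puhalskii and Spokoiny (1998). Those exponents are worst-case values over the class.

Unknown variances add a second difficulty. Efficient pooling weights observations by their precisions, and errors in estimated precisions occur on the same exponential scale as false selections.

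### 1.2. Budget allocation and convergence rates

Two streams of work are relevant. In ranking and selection, Glynn and Juneja (2004) derive the exponent of a static allocation. Contextual versions assume finite context sets or linear models (Cakmak et al. 2022, Du et al. 2022), or kriging models (Li et al. 2022). Static exponents need not carry over to adaptive rules (Goldberger 2026), and tracking the optimal static allocation can force a zero exponent (Li and Wan 2026). We therefore analyze our sequential rule directly.

In active learning, Locatelli et al. (2017) refine a dyadic partition and obtain nearly minimax excess risk under margin conditions. Their method takes a confidence level and an upper bound on the smoothness constant as inputs, and adaptation costs powers of $\ln t$. Our rule also uses a dyadic partition. It separates exploration from verification, as Karnin (2016) does for fixed-confidence bandits.

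### 1.3. Gaps and Contributions

To our knowledge, no procedure has been shown to achieve exponential decay for all Lipschitz instances at once. Nor has the exact exponent been found for a known Lipschitz bound with unknown variances. We make three contributions.

1. **Exponential decay with nothing known.** Our main result, Theorem 3, replaces $t^{1/(1+\xi)}$ in (1) by $t$, with an explicit exponent. The rule uses no more information than CONE and needs no replications. Theorem 4 shows that the exponent has the optimal worst-case order, and that its leading factor is optimal when $K=2$.
2. **A barrier.** A procedure with bounded sampling densities that is consistent for all Lipschitz means has exponent zero on every instance (Proposition 1). So no tuning of CONE gives the first result.
3. **The exact exponent for a known Lipschitz bound.** A convex estimator attains speed $t$ under every sampling rule with a density floor (Theorem 1). Under static sampling it matches the best known-variance exponent, instance by instance, for gaps up to $1/\sqrt2$ times the smallest standard deviation (Theorem 2). This threshold is sharp (Proposition 2).

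Section 2 defines the problem. Section 3 treats estimation and Section 4 treats allocation. Section 5 gives an example and Section 6 concludes. All proofs are in Section 7.

## 2. Problem Definition

Let $\chi=\{1,\dots,K\}$ be the decisions, with $K\ge2$. The context space $Y\subset[0,1]^d$ is compact with nonempty interior $Y^\circ$. Run $i$ chooses $(x_{[i]},y_{[i]})$ from the earlier data and observes $\tilde G_{[i]}=f_{x_{[i]}}(y_{[i]})+\epsilon_{[i]}$.

Let $x^*=x^*(y)$ be the first minimizer of $f_x(y)$, and put
$$\Delta_x(y)=f_x(y)-f_{x^*}(y),\qquad \Delta(y)=\min_{x\ne x^*}\Delta_x(y).$$
Contexts with $\Delta(y)=0$ are called multi-optimum (MO). The conditional and total decision losses after $t$ runs are
$$\upsilon^{(t)}(y)=P\{\hat x^{(t)}(y)\text{ is not optimal at }y\},\qquad \varpi^{(t)}_{Y_{sub}}=\int_{Y_{sub}}\upsilon^{(t)}\,dP_Y,$$
where $P_Y$ is a distribution of contexts. The *exponent* at $y$ is $\liminf_t-t^{-1}\ln\upsilon^{(t)}(y)$. Losses based on other metrics, such as opportunity cost, are within constant factors of $\upsilon^{(t)}(y)$ and have the same exponent.

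### 2.1. Performance estimation and budget allocation

An *estimator* maps data to a proxy and is not told the sampling rule. A *procedure* is a sampling rule together with a map from data to a proxy. Either is *consistent* at $y$ on a class if $\upsilon^{(t)}(y)\to0$ throughout that class.

**Assumption 1.** Each $f_x$ is $L_1$-Lipschitz.

**Assumption 2.** The noise at $(x,y)$ is $\mathcal N(0,\sigma_x^2(y))$, where each $\sigma_x$ is positive and $L_2$-Lipschitz.

**Assumption 3.** Given $(x_{[i]},y_{[i]})$, the noise $\epsilon_{[i]}$ is independent of the past.

**Remark:** This is the model of Jin et al. (2023). We take $Y$ closed only to ensure that $\sigma_{\min}:=\min_{x,y}\sigma_x(y)>0$.

**Proposition 1.** *Suppose that, after a fixed number of initial runs, a procedure draws each run from a conditional density bounded by a constant $\lambda_U$. Fix the variances, and suppose that the procedure is consistent at $y$ for all Lipschitz means. Then $t^{-1}\ln\upsilon^{(t)}(y)\to0$ for every Lipschitz $f$ with $\Delta(y)>0$.*

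**Remarks:** CONE truncates its sampling weights from both sides, so its density is bounded. It is consistent by Theorem 1 of Jin et al. (2023), so its exponent is zero. To do better, one must restrict the class of means or let the runs concentrate. Sections 3 and 4 take these two routes.

Both sections use the nested partitions of $[0,1]^d$ into dyadic cubes of side $2^{-\ell}$. A *cell* of level $\ell$ is a nonempty intersection of such a cube with $Y$, and $Q_\ell(y)$ is the one containing $y$. For a budget $t\ge3$, the *leaves* are the cells of level $D=\lceil(\log_2t)/(d+1)\rceil$. Fix a point $w_z$ in each leaf $z$. There are $N\le2^{dD}$ leaves, each of diameter at most $h=\sqrt d\,2^{-D}$, so
$$1+th+N\ln t\le C\rho_t,\qquad \rho_t:=t^{d/(d+1)}\ln t=o(t). \tag{2}$$
Constants $C$ may depend on the instance and the tuning parameters, but not on $t$ or $y$. An integral $\int$ with no domain means $\sum_{x\in\chi}\int_{Y^\circ}dw$.

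## 3. Lipschitz Neighborhood Estimation

Suppose that a bound $L\ge L_1$ is known, and fix any $\kappa>0$. Let $n_{xz}$ count the runs of decision $x$ in leaf $z$. Let $m_{xz}$ be their mean, and let $v_{xz}$ be their sample variance, with divisor $n_{xz}$, plus $1/t$. Terms with $n_{xz}=0$ are omitted from sums. Define
$$\psi(r,v)=\frac{\operatorname{sgn}r}{2\kappa}\ln\Big(1+\frac{2\kappa|r|+r^2}{v}\Big).$$
This is a variance-normalized variant of the influence function of Catoni (2012).

For each $x$, Lipschitz Neighborhood Estimation (LNE) takes the least-norm solution $\hat\theta_x$ of the convex program
$$\min_\theta\ \sum_zn_{xz}\int_0^{m_{xz}-\theta_z}\psi(r,v_{xz})\,dr\quad\text{s.t.}\quad|\theta_z-\theta_{z'}|\le L\|w_z-w_{z'}\|\ \ \forall z,z'. \tag{3}$$
It sets $\hat f_x(y)=\hat\theta_{xz}$ for $y\in z$ and selects a minimizer of $\hat f_x(y)$.

### 3.1. Properties of LNE under random sampling

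Let $a^{(i)}$ be the density of $(x_{[i]},y_{[i]})$ on $\chi\times Y^\circ$ given the past.

**Assumption 4.** There are a fixed function $a$ and a constant $\lambda_L>0$ with $a^{(i)}\ge a\ge\lambda_L$ for all $i$.

#### 3.1.1. Analysis of LNE under Dynamic Random Sampling

Let $[u]_\kappa$ be the projection of $u$ onto $[-\kappa,\kappa]$. Define
$$\mathrm{kl}(r,v,\sigma)=\frac12\Big(\frac{r^2+v}{\sigma^2}-1-\ln\frac v{\sigma^2}\Big),\qquad J(u,\sigma)=\min\Big\{\frac{(u\wedge\kappa)^2}{2\sigma^2},\ \frac{u\wedge\kappa}{4\kappa}\Big\}\quad(u\ge0).$$
The first function is the Kullback–Leibler divergence of $\mathcal N(r,v)$ from $\mathcal N(0,\sigma^2)$. The second satisfies
$$J(u,\sigma)=\frac{u^2}{2\sigma^2}\qquad\text{if }\sigma\ge\sigma_{\min}\text{ and }u\le\delta_\kappa:=\min\Big\{\kappa,\frac{\sigma_{\min}^2}{2\kappa}\Big\}. \tag{4}$$

**Lemma 1.** *For all $r,u\in\mathbb R$ and $v,\sigma>0$,*
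$$\mathrm{kl}(r+u,v,\sigma)\ge\psi(r,v)[u]_\kappa+J(|u|,\sigma).$$

**Lemma 2.** *For every $x$, every $\theta^0$ feasible in (3) and all positive numbers $\sigma^0_z$,*
$$\sum_zn_{xz}\,\mathrm{kl}(m_{xz}-\theta^0_z,v_{xz},\sigma^0_z)\ge\sum_zn_{xz}\,J(|\hat\theta_{xz}-\theta^0_z|,\sigma^0_z).$$

**Remarks:** The left side measures how unlikely the data are. For moderate errors, the right side is the precision-weighted squared error. One estimate satisfies the inequality for all variance profiles simultaneously, so the variances need not be known.

Fix $y$, a decision $x$ with $\Delta_x(y)>0$, and a level $c\in[f_{x^*}(y),f_x(y)]$. The smallest change that makes $x$ and $x^*$ tie at level $c$, while keeping both means $L$-Lipschitz, has size
$$u_{x,c}(x^*,w)=\big(c-L\|w-y\|-f_{x^*}(w)\big)_+,\qquad u_{x,c}(x,w)=\big(f_x(w)-c-L\|w-y\|\big)_+,$$
with $u_{x,c}=0$ for the other decisions. Such cone-shaped alternatives appear in Magureanu et al. (2014) and Zhao (2026). Put
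$$R_\kappa(y;a)=\min_{x:\Delta_x(y)>0}\ \min_c\ -\ln\Big(1-\int a\,\big(1-e^{-J(u_{x,c},\sigma)}\big)\Big). \tag{5}$$
Let $R(y;a)$ be the same expression with $u^2/(2\sigma^2)$ in place of $J(u,\sigma)$. An empty minimum is $+\infty$.

**Theorem 1.** *Under Assumptions 1–4, for all $t\ge3$ and $y\in Y^\circ$, LNE satisfies*
$$\upsilon^{(t)}(y)\le\exp\big(-tR_\kappa(y;a)+C\rho_t\big),\qquad R_\kappa(y;a)>0.$$

**Remarks:** Unlike (1), the bound also covers MO contexts. Its remainder is uniform in $y$, so it can be integrated over any set of contexts.

#### 3.1.2. Analysis of LNE under Static Random Sampling

A *static rule* draws all runs independently from one density $a$ that is bounded away from $0$ and $\infty$.

**Theorem 2.** *Let Assumptions 1–3 hold, let $a$ be a static rule, and let $y\in Y^\circ$ have $\Delta(y)>0$.*

*(i) Consider any estimator, possibly knowing $\sigma$ and $L$, that is consistent at $y$ for all $L$-Lipschitz means and all static rules. It satisfies $\limsup_t-t^{-1}\ln\upsilon^{(t)}(y)\le R(y;a)$.*

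*(ii) If $\max_x\Delta_x(y)\le\delta_\kappa$, then LNE satisfies*
$$\lim_{t\to\infty}-t^{-1}\ln\upsilon^{(t)}(y)=R(y;a).$$
*On each compact subset of $Y^\circ$, the same holds whenever $\Delta(y)$ is small enough, regardless of the other gaps.*

**Remarks:** For every $\kappa$, LNE is exactly optimal at contexts near a tie. If a lower bound $\sigma_0\le\sigma_{\min}$ is available, the choice $\kappa=\sigma_0/\sqrt2$ covers all gaps up to $\sigma_0/\sqrt2$. No estimator covers a longer range.

**Proposition 2.** *Let $K=2$, $y\in Y^\circ$, $L>0$ and $\delta>\sigma_0/\sqrt2>0$. For every estimator that is not told $\sigma$, there are a static rule $a$ and an instance for which the exponent at $y$ is strictly less than $R(y;a)$. The instance satisfies Assumptions 1–3 with $L_1\le L$, $\sigma_{\min}\ge\sigma_0$ and $\Delta(y)=\delta$.*

## 4. Contextual Optimizer through Neighborhood Verification

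We now drop all knowledge of $L_1$. Suppose that a decision looks best in most of a large cell but loses in one leaf. That leaf has too few runs to rule out noise with exponential confidence. Neighborhood Verification (NV) samples the leaf until either the exception disappears or the evidence for it is as large as the quota of the whole cell. Evidence is shared between nested cells, so all scales together use at most half of the budget.

### 4.1. The allocation rule

Let $T$ be the budget, and use the leaves for $t=T$. Fix a probability measure $\mu$ on $Y^\circ$ with a continuous positive density, for example the uniform one. Ignore leaves with $\mu(z)=0$. Define the quotas
$$n_z=\lfloor T\mu(z)/(2K)\rfloor,\qquad n_Q=\sum_{z\subset Q}n_z.$$
A *round* at $z$ draws a fresh context from $\mu(\cdot\mid z)$ and simulates each decision once there. The *leader* of $z$ is the first decision with the smallest total output over the rounds made so far at $z$.

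1. **Explore.** Make $n_z$ rounds at each leaf $z$. Let its shortlist $S_z$ consist of its current leader. Set the credit $\nu_{zx}$ to $0$ for the leader and to $n_z$ for every other $x$.
2. **Verify.** Visit the levels $D-1,\dots,0$ in this order. For each cell $Q$ of the level and each $x$, repeat the following while $\sum_{z\subset Q}\nu_{zx}<n_Q$ and some leaf $z\subset Q$ has $x\notin S_z$: make one round at such a leaf $z$, increase $\nu_{zx}$ by one, and add the current leader of $z$ to $S_z$.
3. **Select.** Put $S_Q=\bigcap_{z\subset Q}S_z$. Let $\hat x(y)$ be the first element of $S_Q$, where $Q$ is the coarsest cell containing $y$ with $S_Q\ne\emptyset$.

Let $k_{zx}$ be the index of the last round at $z$ after which $x$ was not the leader, or $0$ if there is none.

**Lemma 3.** *For any outputs, NV uses at most $T$ runs. Moreover, for all $y\in Y^\circ$, $x\ne\hat x(y)$ and $\ell\le D$,*
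$$\sum_{z\subset Q_\ell(y)}(k_{zx}+1)\ge n_{Q_\ell(y)}. \tag{6}$$

### 4.2. Convergence rate and its optimality

Define
$$\zeta(w;x)=\min_{x'\ne x}\frac{(f_{x'}(w)-f_x(w))_+^2}{2(\sigma_x^2(w)+\sigma_{x'}^2(w))},\qquad\zeta_\ell(y)=\inf_{w\in Q_\ell(y)}\zeta(w;x^*(y)).$$
The numbers $\zeta_\ell(y)$ increase to $\zeta(y):=\zeta(y;x^*(y))$, which is the difficulty index in Theorem 2 of Jin et al. (2023). With $\zeta_{-1}=0$, put
$$\Gamma(y)=\sum_{\ell\ge0}\mu(Q_\ell(y))\big(\zeta_\ell(y)-\zeta_{\ell-1}(y)\big)\ \ge\ \Gamma_0(y):=\sup_\ell\mu(Q_\ell(y))\,\zeta_\ell(y).$$

**Theorem 3.** *Under Assumptions 1–3, for all $T\ge3$ and all $y\in Y^\circ$ with $\Delta(y)>0$, NV satisfies*
$$\upsilon^{(T)}(y)\le\exp\Big(-\frac{\Gamma(y)}{2K}\,T+C\rho_T\Big),\qquad\Gamma(y)>0.$$
*For every compact $Y_{sub}\subset Y^\circ$ without MO contexts,*
$$\liminf_{T\to\infty}-\frac1T\ln\varpi^{(T)}_{Y_{sub}}\ge\frac1{2K}\inf_{y\in Y_{sub}}\Gamma(y)>0.$$
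*At MO contexts in $Y^\circ$, $\upsilon^{(T)}(y)\to0$.*

**Remarks:** If the whole budget were spread according to $\mu$, a cell $Q$ would receive $T\mu(Q)/K$ rounds. So $\Gamma_0(y)/K$ is the exponent of those rounds at the hardest context in the cell, for the best cell around $y$. NV secures at least half of it at every $y$, without knowing which cell is best. Restarting NV with budgets $1,2,4,\dots$ removes the need to know $T$ and loses at most a factor of 4.

For an explicit bound, take $Y=[0,1]^d$, $\mu$ uniform, $\sigma\le\bar\sigma$ and $\Delta=\Delta(y)\le4L_1\sqrt d$. Choose $\ell$ with $\Delta/(8L_1\sqrt d)<2^{-\ell}\le\Delta/(4L_1\sqrt d)$. All gaps on $Q_\ell(y)$ are then at least $\Delta/2$, so
$$\frac{\Gamma(y)}{2K}\ge\frac1{32(8\sqrt d)^d}\cdot\frac{\Delta^{d+2}}{KL_1^d\bar\sigma^2}. \tag{7}$$

**Theorem 4.** *The following bounds apply to all procedures, including those that know the variances.*

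*(i) Let $K=2$ and $\sigma\equiv1$. Suppose that a procedure has exponent at least $\beta\,\Gamma_0(y)$ for all Lipschitz means and all non-MO $y\in Y^\circ$. Then $\beta\le1/4=1/(2K)$.*

*(ii) Let $K\ge2$, $Y=[0,1]^d$, $\sigma\equiv\bar\sigma$ and $0<\delta\le L/4$. Suppose that a procedure is consistent on $Y^\circ$ for all $L$-Lipschitz means. Then for some such instance and some $y$ with $\Delta(y)=\delta$, its exponent is at most*
$$4\cdot8^d\,\frac{\delta^{d+2}}{KL^d\bar\sigma^2}.$$

**Remarks:** By (i), the factor of two spent on verification cannot be reduced when $K=2$. By (ii) and (7), knowing the Lipschitz constant, the gap and the variance would improve the worst-case exponent by at most a factor depending on $d$.

## 5. Numerical Example

We evaluate the formulas on a toy case; no simulation is involved. Let $Y=[0,1]$, $f_1\equiv0$, $f_2\equiv1/2$, $\sigma\equiv1$ and $y=1/2$. Take $a$ and $\mu$ uniform, $\kappa=1$ and $L\ge1$. Then $\delta_\kappa=1/2$, so Theorem 2(ii) applies. By symmetry and convexity, the minimum in (5) is at $c=1/4$, which gives
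$$R(y;a)=-\ln\Big(1-\frac2L\int_0^{1/4}\big(1-e^{-s^2/2}\big)\,ds\Big).$$
Also $\Gamma(y)=1/16$.

| Method | Lipschitz bound supplied | Exponent at $y$ |
|---|---|---|
| CONE, any $\xi>0$ | none | $0$ |
| LNE, uniform sampling | $L=10$ | $\approx0.00052$ |
| LNE, uniform sampling | $L=1$ | $\approx0.0052$ |
| NV | none | $\ge1/64\approx0.0156$ |

The LNE values are optimal for uniform sampling in the sense of Theorem 2. NV exceeds them with less information.

## 6. Conclusion

A continuous context space does not force the subexponential speed in (1). Sequential verification gives exponential decay with no knowledge of the smoothness or the noise. With a known Lipschitz bound, a convex estimator gives exponential decay under any density floor, and under static sampling it is exactly optimal for moderate gaps.

Some questions remain. The factor in Theorem 3 is proved optimal only for $K=2$. The measure $\mu$ is fixed in advance, and learning it could improve the exponent when near-ties are rare. Finally, the remainder $\rho_T$ is large in high dimension, so our comparisons concern large budgets.

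## References

Audibert J-Y, Tsybakov AB (2007) Fast learning rates for plug-in classifiers. *Ann. Statist.* 35(2):608–633.

Bahadur RR (1960) On the asymptotic efficiency of tests and estimates. *Sankhyā* 22:229–252.

Balsubramani A, Dasgupta S, Freund Y, Moran S (2019) An adaptive nearest neighbor rule for classification. arXiv:1905.12717.

Cakmak S, Gao S, Zhou E (2022) Contextual ranking and selection with Gaussian processes. arXiv:2201.07782.

Catoni O (2012) Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48(4):1148–1185.

Du J, Gao S, Chen C-H (2022) A contextual ranking and selection method for personalized medicine. arXiv:2206.12640.

Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. *Proc. Winter Simulation Conf.*

Goldberger M (2026) Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

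Hong LJ, Jiang G (2019) Offline simulation online application: A new framework of simulation-based decision making. *Asia-Pacific J. Oper. Res.* 36(6).

Jin X, Shen Y, Lee LH, Shoemaker CA (2023) Contextual Optimizer through Neighborhood Estimation for prescriptive analysis. arXiv:2308.10235.

Karnin Z (2016) Verification based solution for structured MAB problems. *Adv. Neural Inform. Processing Systems* 29.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *J. Machine Learning Res.* 17(1):1–42.

Korostelev A (1996) A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Ann. Statist.* 24(3):1075–1083.

Li C, Gao S, Du J (2022) Convergence analysis of stochastic kriging-assisted simulation with random covariates. arXiv:2211.13685.

Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

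Locatelli A, Carpentier A, Kpotufe S (2017) Adaptivity to noise parameters in nonparametric active learning. arXiv:1703.05841.

Magureanu S, Combes R, Proutiere A (2014) Lipschitz bandits: Regret lower bounds and optimal algorithms. *Proc. COLT.*

Puhalskii A, Spokoiny V (1998) On large-deviation efficiency in statistical inference. *Bernoulli* 4(2).

Zhao R (2026) The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986.

## 7. Proof of statements

The impossibility results use the standard change of measure (Bahadur 1960, Kaufmann et al. 2016). For laws $P',P$ of the data and an event $E$, the data-processing inequality gives
$$-\ln P(E)\le\frac{\mathrm{KL}(P'\|P)+\ln2}{P'(E)}. \tag{8}$$
If one procedure is run on means $g$ and $f$ with common variances, the chain rule gives
$$\mathrm{KL}(P_g\|P_f)=E_g\sum_i\frac{(g_{x_{[i]}}(y_{[i]})-f_{x_{[i]}}(y_{[i]}))^2}{2\sigma^2_{x_{[i]}}(y_{[i]})}. \tag{9}$$

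### 7.1. Proposition 1

Obtain $g$ from $f$ by adding $2\Delta(y)(1-\|w-y\|/r)_+$ to $f_{x^*}(w)$. Then $g$ is Lipschitz and $x^*$ is not optimal at $y$ under $g$. Hence $P_g\{\hat x(y)\ne x^*\}\to1$. By (8) and (9),
$$\limsup_t-t^{-1}\ln\upsilon^{(t)}(y)\le2\lambda_U\operatorname{vol}(B(y,r))\,\Delta(y)^2/\sigma_{\min}^2.$$
Let $r\to0$. ∎

### 7.2. Lemma 1

By symmetry, assume $u\ge0$. If $u>\kappa$, replace $(r,u)$ by $(\max\{r,-\kappa\},\kappa)$. This does not increase the left side or decrease the right side. We may therefore assume $\eta:=u/\kappa\in[0,1]$. Write $\Lambda(v)=v-1-\ln v\ge0$.

*Case 1: $r\ge0$.* Apply $s-1\ge\ln s$ with $s=(r^2+2ru+v)/\sigma^2$, and then concavity of the logarithm:
$$2\,\mathrm{kl}(r+u,v,\sigma)-\frac{u^2}{\sigma^2}\ge\ln\Big(1+\frac{r^2+2ru}v\Big)\ge\eta\ln\Big(1+\frac{r^2+2r\kappa}v\Big)=2\psi(r,v)u.$$

*Case 2: $r=-p<0$ and $\sigma^2\ge2\kappa u$.* Rescale so that $\sigma=1$; then $\eta\kappa^2\le1/2$. Put $q=v+p^2+2\kappa p$. It suffices to show that
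$$F:=p^2-2pu+\Lambda(v)+\eta\ln(q/v)\ge0.$$
If $q\le1$, then $\ln(q/v)\ge(q-v)/q\ge2\kappa p$, so $F\ge0$.

If $q>1$, use $(p+\kappa)^2+v=q+\kappa^2$ to write
$$F=\Big[(p-u)^2+\frac\eta q(p+\kappa)^2\Big]+\Big[\Big(1+\frac\eta q\Big)v-(1+\eta)(1+\ln v)+\eta\ln q\Big]-u^2-\frac{\eta\kappa^2}q.$$
Hold $q$ fixed and minimize the brackets freely over $p$ and $v$. The first has minimum $\eta(1+\eta)^2\kappa^2/(q+\eta)$, and the second has minimum $B(q)$ defined below. Thus $F\ge B(q)-\eta\kappa^2A(q)$, where
$$B(q)=(1+\eta)\ln\frac{q+\eta}{1+\eta}-\ln q,\qquad A(q)=\eta+\frac1q-\frac{(1+\eta)^2}{q+\eta}.$$
We have $A(1)=B(1)=0$. For $q\ge1$,
$$B'(q)=\frac{1+\eta}{q+\eta}-\frac1q\ge0,\qquad A'(q)=B'(q)\Big(\frac{1+\eta}{q+\eta}+\frac1q\Big)\le2B'(q).$$
Hence $F\ge(1-2\eta\kappa^2)B(q)\ge0$.

*Case 3: $r<0$ and $\sigma^2<\tau^2:=2\kappa u$.* Let $\bar v=\max\{v,\tau^2\}$. Since $\Lambda(1)=0$ and $\Lambda$ increases on $[1,\infty)$, we have $\Lambda(v/\sigma^2)\ge\Lambda(\bar v/\tau^2)$. Also $\psi(r,\bar v)\ge\psi(r,v)$, because $r<0$. Case 2 now gives
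$$\mathrm{kl}(r+u,v,\sigma)\ge\mathrm{kl}(r+u,\bar v,\tau)\ge\psi(r,\bar v)u+\frac{u^2}{2\tau^2}\ge\psi(r,v)u+\frac u{4\kappa}.\qquad∎$$

### 7.3. Lemma 2

Omit $x$ and put $u_z=\hat\theta_z-\theta^0_z$. The vector with entries
$$\hat\theta_z-[u_z]_\kappa=\max\{\hat\theta_z-\kappa,\ \min\{\theta^0_z,\hat\theta_z+\kappa\}\}$$
is feasible, because constant shifts, maxima and minima preserve the constraints in (3). The derivative of the objective at $\hat\theta$ toward this vector is therefore nonnegative:
$$\sum_zn_z\,\psi(m_z-\hat\theta_z,v_z)\,[u_z]_\kappa\ge0.$$
Apply Lemma 1 with $r=m_z-\hat\theta_z$ and $u=u_z$, multiply by $n_z$, and sum. ∎

### 7.4. Theorem 1

Assume that some decision is not optimal at $y$, since otherwise the loss is zero.

*Positivity.* One of $u_{x,c}(x^*,y)$ and $u_{x,c}(x,y)$ is at least $\Delta_x(y)/2$. Both functions are $2L$-Lipschitz. So for one of the two decisions,
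$$u_{x,c}\ge\Delta_x(y)/4\quad\text{on }Y\cap B\big(y,\Delta_x(y)/(8L)\big). \tag{10}$$
Since $a\ge\lambda_L$, we get $R_\kappa>0$. Since $J\le1/4$, we also have $R_\kappa\le1/4$.

The event $\max_i|\tilde G_{[i]}|>t$ has probability at most $Cte^{-t^2/C}$, which is $O(e^{-t/4})$. We may therefore work on its complement.

*Step 1: a finite family of likelihood ratios.* Let $\varphi(\cdot;\alpha,\tau)$ be the $\mathcal N(\alpha,\tau)$ density. Let $\Pi$ be the set of arrays that assign to each $(x,z)$ a pair
$$\alpha\in t^{-1}\mathbb Z\cap[-t,t],\qquad\tau\in t^{-2}\mathbb Z\cap(0,t^2+1].$$
Then $|\Pi|\le t^{8KN}$. With $z_i$ the leaf containing $y_{[i]}$, define for $\pi\in\Pi$
$$M_\pi=\prod_{i\le t}\frac{\varphi(\tilde G_{[i]};\pi_{x_{[i]}z_i})}{\varphi\big(\tilde G_{[i]};f_{x_{[i]}}(y_{[i]}),\sigma^2_{x_{[i]}}(y_{[i]})\big)}.$$

Put $\theta^0_{xz}=f_x(w_z)$ and $\sigma^0_{xz}=\sigma_x(w_z)+(L_2+1)h$. For $w\in z$, we have $h\le\sigma^0_{xz}-\sigma_x(w)\le(2L_2+1)h$. Hence
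$$\sup_G\frac{\varphi(G;f_x(w),\sigma_x^2(w))}{\varphi(G;\theta^0_{xz},(\sigma^0_{xz})^2)}=\frac{\sigma^0_{xz}}{\sigma_x(w)}\exp\frac{(f_x(w)-\theta^0_{xz})^2}{2((\sigma^0_{xz})^2-\sigma_x^2(w))}\le e^{Ch}. \tag{11}$$

For each observed $(x,z)$, choose grid values with $|\alpha-m|\le1/t$ and $v\le\tau\le v+t^{-2}$, omitting subscripts. The mean squared deviation of these $n$ observations from $\alpha$ is at most $v\le\tau$. Also $\ln\tau\le\ln v+1/t$, since $v\ge1/t$. Their log-likelihood ratio of $\mathcal N(\alpha,\tau)$ to $\mathcal N(\theta^0,(\sigma^0)^2)$ is therefore at least
$$n\Big[\mathrm{kl}(m-\theta^0,v,\sigma^0)-\frac{1+(\sigma^0)^{-2}}{2t}\Big].$$
Sum over $(x,z)$ and use (11), Lemma 2 and (2). For some $\pi\in\Pi$,
$$\ln M_\pi\ge\sum_{x,z}n_{xz}J(|\hat\theta_{xz}-\theta^0_{xz}|,\sigma^0_{xz})-C\rho_t. \tag{12}$$

*Step 2: a false selection forces an error on a cone.* Suppose that a non-optimal $x$ is selected, so that $\hat f_x(y)\le\hat f_{x^*}(y)$. Let $c$ be the projection of $\hat f_{x^*}(y)$ onto $[f_{x^*}(y),f_x(y)]$.

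Either $\hat f_{x^*}(y)\ge c$, or $c=f_{x^*}(y)$ and $u_{x,c}(x^*,\cdot)\equiv0$. Similarly, either $\hat f_x(y)\le c$, or $c=f_x(y)$ and $u_{x,c}(x,\cdot)\equiv0$. In all cases the constraints in (3) give
$$|\hat\theta_{x'z}-\theta^0_{x'z}|\ge u_{x,c}(x',w)-3Lh\qquad\text{for all }x',\ z\text{ and }w\in z.$$
Round $c$ to a grid of $t+1$ equally spaced points of its interval, which changes $u_{x,c}$ by at most $C/t$. The function $J$ is nondecreasing in $u$ and Lipschitz on $[0,\infty)\times[\sigma_{\min},\infty)$. With $q_{x,c}=J(u_{x,c},\sigma)$, (12) yields
$$M_\pi\exp\Big(-\sum_{i\le t}q_{x,c}(x_{[i]},y_{[i]})\Big)\ge e^{-C\rho_t}. \tag{13}$$

*Step 3: a union bound.* Fix $(\pi,x,c)$. The left side of (13) is a product over runs. The conditional mean of its $i$th factor given the past is
$$\int a^{(i)}e^{-q_{x,c}}\le1-\int a\,(1-e^{-q_{x,c}})\le e^{-R_\kappa}.$$
By Markov's inequality, (13) has probability at most $e^{-tR_\kappa+C\rho_t}$. There are at most $K(t+1)t^{8KN}\le e^{C\rho_t}$ triples. ∎

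### 7.5. Theorem 2

(i) Let $(x,c)$ attain the minimum defining $R$. For $\varepsilon>0$, put
$$g_{x^*}=\max\{f_{x^*},\,c-L\|\cdot-y\|\}+\varepsilon,\qquad g_x=\min\{f_x,\,c+L\|\cdot-y\|\},$$
and leave the other means unchanged. Then $g$ is $L$-Lipschitz and $g_{x^*}(y)=c+\varepsilon>g_x(y)$.

Let $q=(g-f)^2/(2\sigma^2)$ and $Z=\int ae^{-q}$. The density $b=ae^{-q}/Z$ is a static rule. Under $(g,b)$, consistency gives $P\{\hat x(y)\ne x^*\}\to1$. The divergence per run of $(g,b)$ from $(f,a)$ is
$$\int b\ln(b/a)+\int bq=-\ln Z.$$
As $\varepsilon\to0$, $|g-f|\to u_{x,c}$ uniformly, so $-\ln Z\to R$. Now apply (8).

(ii) LNE is consistent by Theorem 1, so (i) applies to it. It remains to show $R_\kappa\ge R$. Since $u_{x,c}\le\Delta_x(y)$, (4) shows that the terms of $R_\kappa$ and $R$ agree whenever $\Delta_x(y)\le\delta_\kappa$. This proves the first claim.

On a compact subset of $Y^\circ$, (10) bounds all terms of $R_\kappa$ with $\Delta_x(y)>\delta_\kappa$ below by a positive constant. The terms of the second-best decision are at most $\Delta(y)^2/(2\sigma_{\min}^2)$. For small $\Delta(y)$, the minimum in (5) is therefore attained at a term shared with $R$. ∎

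### 7.6. Proposition 2

Choose $s\in(\sigma_0,\sqrt2\,\delta)$. Then choose $\varepsilon\in(0,1)$ so small that $s^2/(1+\varepsilon)\ge\sigma_0^2$ and
$$\gamma:=\frac{\delta^2\varepsilon^2}{2s^2}+\frac14\ln(1-\varepsilon^2)>0.$$
Let $\eta,r\in(0,1/2)$. The constants below do not depend on $\eta$ or $r$. Take disjoint closed balls $B_+,B_-\subset Y^\circ\cap B(y,r)$, and a Lipschitz function $\omega:Y\to[-1,1]$ equal to $\pm1$ on $B_\pm$.

Let $b_0$ spread mass $\eta/2$ uniformly on each of $\{1\}\times B_\pm$, and mass $1-\eta$ uniformly on $\{2\}\times B_+$. Let $b$ be the mixture of $b_0$ and the uniform density with weights $1-r$ and $r$. Define three laws for a single run.

- Under $P_0$, the sampling density is $b$. Decision 1 yields $\mathcal N(\delta\varepsilon\omega,s^2)$ and decision 2 yields $\mathcal N(0,s^2)$.
- Under $P_\pm$, the instance is $f_1\equiv\pm\delta$, $f_2\equiv0$, $\sigma_1^2=s^2/(1\pm\varepsilon\omega)$ and $\sigma_2\equiv s$. The static rule is $a_\pm=b\,e^{f^2/(2\sigma^2)}/Z_\pm$, where $Z_\pm$ normalizes.

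Then $\mathrm{KL}(P_0\|P_\pm)-\ln Z_\pm$ is the $b$-integral of a function that vanishes for decision 2 and, for decision 1, equals
$$\frac12\Big[\frac{(1\pm\varepsilon\omega)\,\delta^2(\varepsilon^2\omega^2\mp2\varepsilon\omega)}{s^2}\pm\varepsilon\omega-\ln(1\pm\varepsilon\omega)\Big].$$
Its average over $\omega\in\{-1,1\}$ is $-\gamma$. So
$$\mathrm{KL}(P_0\|P_\pm)=\ln Z_\pm-\eta\gamma+O(r).$$

On the other hand,
$$R(y;a_\pm)=\ln Z_\pm-\max_c\ln\int b\,e^{(f^2-u_{x,c}^2)/(2\sigma^2)}.$$
Here $|c|\le\delta$. On $B(y,r)$, $u_{x,c}$ is within $Lr$ of $\delta-|c|$ for decision 1 and of $|c|$ for decision 2. For some constants $c_1,c_2>0$, the integral is thus at most
$$(1-\eta)e^{-c^2/(2s^2)}+\eta e^{\delta|c|/\sigma_0^2}+O(r)\le1-c_1c^2+c_2\eta|c|+O(r)\le1+O(\eta^2+r).$$
Taking $\eta$ small and then $r$ small gives $\mathrm{KL}(P_0\|P_\pm)<R(y;a_\pm)$ for both signs.

Under $P_0^{\otimes t}$, one of the two decisions is selected at $y$ with probability at least $1/2$ for infinitely many $t$. That decision is wrong under one of $P_\pm$; call this law $P$. By the law of large numbers for the log-likelihood ratio, the error probability under $P^{\otimes t}$ is at least $\exp(-t\,\mathrm{KL}(P_0\|P)-o(t))$ along those $t$. ∎

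### 7.7. Lemma 3

Write $\nu_{Qx}=\sum_{z\subset Q}\nu_{zx}$. After Step 1, $\nu_{zx}\le n_z$ at every leaf. Quotas add over children, and the loop for $(Q,x)$ never raises $\nu_{Qx}$ above $n_Q$. By induction, $\nu_{Qx}\le n_Q$ once the level of $Q$ has been processed.

The total credit therefore starts at $(K-1)n_Y$ and ends at no more than $Kn_Y$. Each round of Step 2 adds one credit, so Step 2 makes at most $n_Y$ rounds. The number of runs is at most $2Kn_Y\le T$.

Next, $k_{zx}\ge\nu_{zx}-1$ at termination. Indeed, if no round of Step 2 at $z$ was credited to $x$, then $k_{zx}\ge\nu_{zx}$. Otherwise, just before the last such round, $z$ had received at least $\nu_{zx}-1$ rounds and $x$ was not its leader.

Now let $Q=Q_\ell(y)$ and $x\ne\hat x(y)$, and consider the final shortlists.

- Suppose $x\notin S_Q$. Then some leaf of $Q$ never had $x$ on its shortlist. If $Q$ is a leaf, its initial credit is already $n_Q$. Otherwise, the loop for $(Q,x)$ can only have stopped because $\nu_{Qx}$ reached $n_Q$. Credits never decrease, so (6) follows.
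- Suppose $x\in S_Q$. The sets $S_{Q_\ell(y)}$ increase with $\ell$, and $\hat x(y)$ lies in the first nonempty one. So $\hat x(y)\in S_Q$ as well. Every leaf $z\subset Q$ was thus led by $\hat x(y)\ne x$ after some number of rounds that is at least $n_z$. Hence $k_{zx}\ge n_z$, and (6) follows. ∎

### 7.8. Theorem 3

Generate in advance an infinite i.i.d. sequence of rounds at each leaf, independently across leaves. NV reads these sequences in order.

Fix a leaf $z$ and decisions $x\ne x'$. Put $g=f_{x'}-f_x$, $s^2=\sigma_x^2+\sigma_{x'}^2$ and $\lambda=g(w_z)_+/s^2(w_z)$. For one round at $z$,
$$Ee^{\lambda(\tilde G_x-\tilde G_{x'})}\le\sup_{w\in z}e^{-\lambda g(w)+\lambda^2s^2(w)/2}\le\exp\Big(-\frac{g(w_z)_+^2}{2s^2(w_z)}+Ch\Big). \tag{14}$$

Let $x^*=x^*(y)$ be the unique optimal decision. Let $E_z(k)$ be the event that $x^*$ does not lead after the first $k$ rounds at $z$, with $E_z(0)$ the sure event. Markov's inequality, (14) and a union bound over $x'$ give
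$$P(E_z(k))\le K\exp\big(-k\zeta(w_z;x^*)+Ckh\big). \tag{15}$$

Suppose $\hat x(y)\ne x^*$. We have $n_Q\ge T\mu(Q)/(2K)-N$ for every cell. By Lemma 3, $\bigcap_zE_z(k_z)$ then occurs for some vector of nonnegative integers with
$$\sum_zk_z\le T,\qquad\sum_{z\subset Q_\ell(y)}k_z\ge\frac{T\mu(Q_\ell(y))}{2K}-2N\quad(0\le\ell\le D). \tag{16}$$

If $\ell\le D$ is the deepest level with $z\subset Q_\ell(y)$, then $\zeta(w_z;x^*)\ge\zeta_\ell(y)$. Each vector in (16) therefore satisfies
$$\sum_zk_z\zeta(w_z;x^*)\ge\sum_{\ell=0}^D\big(\zeta_\ell(y)-\zeta_{\ell-1}(y)\big)\sum_{z\subset Q_\ell(y)}k_z\ge\frac T{2K}\big(\Gamma(y)-Ch\big)-2N\zeta(y).$$
In the last step, the terms of $\Gamma(y)$ with $\ell>D$ sum to at most $\zeta(y)-\zeta_D(y)\le Ch$, because $\zeta(\cdot;x^*)$ is Lipschitz.

For a fixed vector, the events $E_z(k_z)$ are independent. There are at most $(T+1)^N$ vectors. By (15),
$$\upsilon^{(T)}(y)\le\big(K(T+1)\big)^N\exp\Big(-\frac{T\Gamma(y)}{2K}+C(Th+N)\Big).$$
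With (2), this is the stated bound.

The function $\zeta(y)=\max_x\zeta(y;x)$ is continuous, and it is positive at non-MO contexts. On $Y_{sub}$, a single level $\ell$ therefore gives $\zeta_\ell(y)\ge\frac12\min_{Y_{sub}}\zeta>0$. Finitely many cells of that level meet $Y_{sub}$, and each has positive mass. So $\inf_{Y_{sub}}\Gamma>0$, which includes the case $Y_{sub}=\{y\}$. Integrating the uniform bound proves the claim about $\varpi^{(T)}_{Y_{sub}}$.

Finally, let $y\in Y^\circ$ be arbitrary and let $z$ be its leaf. Since $\hat x(y)\in S_z$, a non-optimal $x'$ is selected only if it leads at $z$ after some $k\ge n_z$ rounds. Apply (14) with $x=x^*$. For large $T$, this probability is at most $\sum_{k\ge n_z}e^{-c_yk}$ for some $c_y>0$. It tends to zero, because $T2^{-dD}\to\infty$ implies $n_z\to\infty$. ∎

### 7.9. Theorem 4

(i) Assume $\beta>0$, so that the procedure is consistent at non-MO contexts. Consider instances $f_1=-\phi$, $f_2=\phi$. For these, $\zeta(y)=\phi(y)^2$. A run at $w$ contributes $(\phi(w)-\phi'(w))^2/2$ to the divergence (9) between the instances $\phi$ and $\phi'$.

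Fix $\varepsilon\in(0,1)$. By Vitali's covering theorem, there are pairwise disjoint closed dyadic cubes $A_1,\dots,A_m\subset Y^\circ$ with total $\mu$-mass at least $1-\varepsilon$. Their union is compact, so it misses some $y_0\in Y^\circ$. Choose pairwise disjoint open subsets $U_0\ni y_0$ and $U_j\supset A_j$ of $Y^\circ$.

Let $\phi_0:Y\to[-\varepsilon,1]$ be Lipschitz, equal to $1$ outside $U_0$, with $\phi_0(y_0)=-\varepsilon$. Let $\omega_j$ be the lower limit of the expected fraction of the budget spent in $U_j$ under $\phi_0$. Then $\sum_{j=0}^m\omega_j\le1$.

The instance $\phi\equiv1$ has a different best decision at $y_0$, and it has $\Gamma_0(y_0)=1$. By (8) and (9),
$$\beta\le\omega_0(1+\varepsilon)^2/2.$$

For $j\ge1$ and $M>0$, modify $\phi_0$ inside $U_j$ to a Lipschitz function with values in $[-M,1]$ there that equals $-M$ on $A_j$. At the center of $A_j$, this instance has a different best decision from $\phi_0$, and $\Gamma_0\ge\mu(A_j)M^2$. So
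$$\beta\mu(A_j)M^2\le\omega_j(M+1)^2/2.$$

Let $M\to\infty$ and sum over $j$. We obtain $1\ge2\beta\big((1+\varepsilon)^{-2}+1-\varepsilon\big)$. Letting $\varepsilon\to0$ gives $\beta\le1/4$.

(ii) Let $g_1\equiv0$ and $g_x\equiv\delta$ for $x\ge2$. Put $m=\lfloor L/(4\delta)\rfloor\ge L/(8\delta)$. The cube contains $m^d$ disjoint open balls of radius $2\delta/L$. Under $g$, some pair of a decision $x\ge2$ and a ball receives an expected fraction of the budget of at most $1/((K-1)m^d)$, for infinitely many $T$.

Let $y$ be the center of that ball. Obtain $f$ from $g$ by setting $f_x(w)=\delta-(2\delta-L\|w-y\|)_+$. Under $f$, decision $x$ is best at $y$ and $\Delta(y)=\delta$. Under $g$, decision 1 is selected at $y$ with probability tending to one. By (8) and (9), the exponent under $f$ is at most
$$\frac{2\delta^2}{(K-1)m^d\bar\sigma^2}\le4\cdot8^d\,\frac{\delta^{d+2}}{KL^d\bar\sigma^2}.\qquad∎$$
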